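# A short proof of the almost sure location of the singular values of large Gaussian empirical autocovariance matrices

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous donnons une preuve courte du théorème de Tieplova, Loubaton et Pastur sur les valeurs singulières de l'autocovariance empirique entre le passé et le futur d'un bruit blanc gaussien complexe. Le nombre de retards est fixé, la dimension est de l'ordre de la taille de l'échantillon, et la covariance ainsi que son inverse sont bornées.

**Abstract** – We consider the empirical autocovariance matrix between the past and the future of a complex Gaussian white noise. The number of lags is fixed, the dimension is comparable to the sample size, and the covariance matrix and its inverse are bounded. A theorem of Tieplova, Loubaton and Pastur gives a deterministic equivalent for the distribution of the squared singular values, and states that almost surely they eventually avoid any compact interval separated from its support. We give a short self-contained proof of the whole theorem, with the branch condition that its uniqueness statement requires. The proof rests on two exact matrix identities, one scalar inequality and one rational test function. It also shows that the probability of an outlier in such an interval is exponentially small.

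## 1 Introduction

Subspace methods identify a state space model from the dominant singular values and vectors of the empirical autocovariance matrix between the past and the future of the observation. When the dimension $M$ is comparable to the sample size $N$, the noise alone produces singular values of order one. One has to know where they lie before attributing a singular value to a signal.

For a complex Gaussian white noise, the answer is Theorem 1 of Tieplova, Loubaton and Pastur [15]. The empirical distribution of the squared singular values behaves as a deterministic measure $\nu_N$ described by a scalar equation, and the squared singular values avoid the gaps of its support. In this paper, we prove that theorem from four textbook facts on Gaussian vectors. The simplifications are the following.

1. We pair the resolvent with a companion matrix. The integration by parts then reduces to two one-line identities, and the block-Hankel structure leaves a single scalar unknown.
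2. One inequality gives both the uniqueness and the quantitative stability of the solution, on the whole upper half-plane. Existence and all the Stieltjes representations are inherited from the random matrix, by enlarging it without changing the equation.
3. Outliers are counted with the function $1/(1+x^{2k})$, which is a finite combination of resolvents. Only the expectation of the count is needed. We use no smooth functional calculus, no fluctuation estimate for the count, and no description of the support.

We finally discuss earlier work. The theorem is announced in [15] and proved by Loubaton and Tieplova in [11]. That proof evaluates the expected resolvent by Gaussian calculus, develops auxiliary results on Stieltjes transforms to analyse the equation, and locates the eigenvalues by the method of Haagerup and Thorbjørnsen [8]. A second argument in [11], based on asymptotic freeness, concerns only the empirical distribution. The case of one lag and identity covariance was studied in [10] for possibly non Gaussian data. As observed in [11], the location statement could also be reached by adapting the strong convergence theorems of [3, 13], and the general bounds of [2] offer a similar route. These routes import the absence of outliers from a deep general theorem, and still require the free model to be identified with $\nu_N$. None of these results is used here.

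Several of our ingredients are borrowed. The hermitization, the combination of integration by parts with the Poincaré inequality, and the use of invariances of the noise follow [11]. Lemma 3 is a form of the linearized master equation of [8], where the principle that a bias of order $N^{-2}$ excludes outliers also originates. The Cauchy–Schwarz argument of Lemma 4 is classical (see [1], and [5, 12] for its formulation as a contraction). Passing to an enlarged model, and detecting the spectrum by rational functions of high degree and concentration, are ideas present in [2]. Our test function is the Butterworth filter [4], which is used to count eigenvalues in numerical linear algebra [6].

## 2 Assumptions and notations.

The integer $L\ge1$ is fixed, and $M$ depends on $N$. Let $\xi=(\xi_1,\dots,\xi_{N+2L-1})$ be an $M\times(N+2L-1)$ standard complex Gaussian matrix: the real and imaginary parts of its entries are independent $\mathcal N(0,1/2)$ variables. The observations are $y_n=R_N^{1/2}\xi_n$. We put $K=ML$ and $c_N=K/N$, and assume that

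$$
aI\le R_N\le bI,\qquad c_-\le c_N\le c_+ \tag{1}
$$

for positive constants $a,b,c_-,c_+$. This contains the setting of [15], where $c_N\le1$ and $c_N\to c_*>0$. The index $N$ is often omitted.

For $0\le j<2L$, let $Y_j=N^{-1/2}(y_{j+1},\dots,y_{j+N})$. The normalized past and future matrices are

$$
\Sigma_p=\begin{pmatrix}Y_0\\ \vdots\\ Y_{L-1}\end{pmatrix},\qquad
\Sigma_f=\begin{pmatrix}Y_L\\ \vdots\\ Y_{2L-1}\end{pmatrix}.
$$

We study the $K\times K$ matrix $W_N=\Sigma_f\Sigma_p^*\Sigma_p\Sigma_f^*$, and denote by $\hat\nu_N$ the empirical distribution of its $K$ eigenvalues.

We write $\mathbb C^+$ for the open upper half-plane and $\mathbb R^+=[0,\infty)$. The Stieltjes transform of a scalar or matrix-valued measure $\mu$ is $\int(\lambda-z)^{-1}d\mu(\lambda)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We set

$$
\operatorname{tr}=\tfrac1M\operatorname{Tr},\qquad \tau=\tfrac1N\operatorname{Tr},\qquad \Gamma^\circ=\Gamma-\mathbb E\Gamma .
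$$

The letter $C$ denotes constants that depend only on $a,b,c_-,c_+,L$. For $\zeta\in\mathbb C^+$ we put $\eta=\operatorname{Im}\zeta$, and $O_\zeta(x)$ denotes a quantity of modulus at most $C(1+|\zeta|+1/\eta)^C x$. Such bounds thus hold uniformly over all triples $(M,N,R)$ satisfying (1).

We use the following standard facts. In (G1) and (G2), $\Gamma$ is a smooth complex function of $\xi$, polynomially bounded together with its first derivatives.

- **(G1)** Integration by parts [14]: for each entry $x$ of $\xi$, we have $\mathbb E[x\Gamma]=\mathbb E[\partial\Gamma/\partial\bar x]$ and $\mathbb E[\bar x\Gamma]=\mathbb E[\partial\Gamma/\partial x]$.
- **(G2)** Poincaré inequality [14]: $\mathbb E|\Gamma^\circ|^2\le\mathbb E\|d\Gamma\|^2$, where $\|d\Gamma\|$ is the norm of the real differential with respect to $\|\cdot\|_F$.
- **(G3)** Concentration [9]: if $\mathbb P(\xi\in\mathcal A)\ge1/2$, the probability that $\xi$ is at Frobenius distance at least $u>0$ from the Borel set $\mathcal A$ is at most $\exp(-u^2)$.
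- **(G4)** Norm of a Gaussian matrix [16, Section 4.4]: $\mathbb E\|\xi\|^6\le C(M+N)^3$.

## 3 The main result.

**Theorem 1** *Under the assumptions of Section 2, the following statements hold.*

*(i) For each $z\in\mathbb C^+$, the equation*

$$
t=\frac1M\operatorname{Tr}R_N\left(-z\left(I_M+\frac{c_Nt}{1-z(c_Nt)^2}R_N\right)\right)^{-1} \tag{2}
$$

*has exactly one solution $t=t_N(z)$ such that $t$ and $zt$ belong to $\mathbb C^+$. The function $t_N$ is the Stieltjes transform of a positive measure $\mu_N$ on $\mathbb R^+$.*

*(ii) The function*

$$
T_N(z)=\left(-z\left(I_M+\frac{c_Nt_N(z)}{1-z(c_Nt_N(z))^2}R_N\right)\right)^{-1}
$$

*is the Stieltjes transform of a positive matrix-valued measure $\nu_N^T$ on $\mathbb R^+$ of mass $I_M$. Hence $s_N=\operatorname{tr}T_N$ is the Stieltjes transform of the probability measure $\nu_N=\operatorname{tr}\nu_N^T$.*

*(iii) Almost surely, $\int\psi\,d\hat\nu_N-\int\psi\,d\nu_N\to0$ for every bounded continuous function $\psi$.*

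*(iv) Let $\mathcal S_N$ be the support of $\nu_N$. Let $e,f\in\mathbb R$ and $\epsilon>0$ be such that $(e-\epsilon,f+\epsilon)\cap\mathcal S_N=\varnothing$ for all $N\ge N_0$. Then there is $\alpha>0$ such that, for all large $N$,*

$$
\mathbb P\big(W_N\text{ has an eigenvalue in }[e,f]\big)\le\exp(-\alpha N).
$$

*In particular, almost surely, $[e,f]$ contains no eigenvalue of $W_N$ for all large $N$.*

**Remark.** The condition $zt\in\mathbb C^+$ appears in [11] but is omitted in [15]. It cannot be dropped. For $R=I$ and $c=1$, equation (2) is equivalent to $z^2t^3-zt-1=0$. As $z\to\infty$ along the positive imaginary axis, one root is asymptotic to $-1/z$ and another to $-1/\sqrt z$ (principal branch), and both lie in $\mathbb C^+$.

## 4 Proof of Theorem 1.

### 4.1 Behaviour of the expected resolvent.

Fix $\zeta\in\mathbb C^+$ and define

$$
X=\begin{pmatrix}\Sigma_p&0\\0&\Sigma_f\end{pmatrix},\qquad
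J=\begin{pmatrix}0&I_N\\I_N&0\end{pmatrix},\qquad
H=XJX^*=\begin{pmatrix}0&\Sigma_p\Sigma_f^*\\ \Sigma_f\Sigma_p^*&0\end{pmatrix}.
$$

The eigenvalues of $H$ are the numbers $\pm\sqrt\lambda$, where $\lambda$ runs over the eigenvalues of $W$. The resolvent and its companion are

$$
Q=(H-\zeta)^{-1},\qquad P=J-JX^*QXJ .
$$

We have $\|Q\|\le1/\eta$, and the lower right $K\times K$ block of $Q$ is $Q_{ff}=\zeta(W-\zeta^2)^{-1}$.

Put $Z=N^{-1/2}R^{1/2}\xi$. Then $X=\sum_{j=0}^{2L-1}U_jZV_j$, where $U_j$ embeds $\mathbb C^M$ as the $j$-th block of $\mathbb C^{2K}$, and $V_j$ is the column selection matrix such that $ZV_j=(Y_j,0)$ for $j<L$ and $ZV_j=(0,Y_j)$ for $j\ge L$. The matrices $U_j,V_j$ have norm one. Thus $X$ is a linear function of $\xi$, and, using (G4) for the second bound,

$$
\|X\|_F\le CN^{-1/2}\|\xi\|_F,\qquad \mathbb E\|X\|^6\le C. \tag{3}
$$

Let $X'$ be an independent copy of $X$, and $\mathbb E'$ the expectation over $X'$ alone. Denote by $A_{jl}$ the $M\times M$ blocks of a $2K\times2K$ matrix $A$. Since the columns of $Z$ are independent with covariance $R/N$,

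$$
\begin{aligned}
\Phi(A)&:=\mathbb E'[X'^*AX']=\sum_{j,l}\tau(RA_{jl})\,V_j^*V_l,\\
\Psi(B)&:=\mathbb E'[X'BX'^*]=\sum_{j,l}\tau(V_l^*V_jB)\,U_jRU_l^* .
\end{aligned} \tag{4}
$$

Each sum has $4L^2$ terms, and each term is a normalized trace times a bounded matrix. Moreover, $\mathbb E\,Y_jY_l^*=\delta_{jl}R$ gives

$$
\Psi(I)=I_{2L}\otimes R,\qquad\Psi(J)=0. \tag{5}
$$

**Lemma 1** *If $A$ and $B$ are deterministic and of norm at most one, the variances of $\tau(AQ)$ and $\tau(BP)$ are $O_\zeta(N^{-2})$.*

**Proof.** The formula $dQ=-Q(dX\,JX^*+XJ\,dX^*)Q$ and the product rule give

$$
\|dQ\|_F+\|dP\|_F\le C(1+1/\eta)^2(1+\|X\|)^3\|dX\|_F .
$$

By the Cauchy–Schwarz inequality, $|\tau(A\,dQ)|\le CN^{-1/2}\|dQ\|_F$, and likewise for $P$. By (3), the differentials of both traces with respect to $\xi$ therefore have norm at most $CN^{-1}(1+1/\eta)^2(1+\|X\|)^3$. We conclude by (G2) and (3). ∎

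The scalar unknown of the problem is

$$
m=\tau\big((I_L\otimes R)\,\mathbb EQ_{ff}\big).
$$

**Lemma 2** *We have $\Phi(\mathbb EQ)=mI_{2N}$. Moreover, $m\in\mathbb C^+$, $|m|\le cb/\eta$ and $1/\operatorname{Im}m=O_\zeta(1)$.*

**Proof.** For $|u|=1$, the substitution $y_n\mapsto u^ny_n$ preserves the law of the sample. It multiplies $Y_jY_l^*$ by $u^{j-l}$, so it conjugates $H$ and $Q$ by $\operatorname{diag}(u^jI_M)$. Hence $\mathbb EQ_{jl}=0$ for $j\ne l$.

The time reversal $y_n\mapsto y_{N+2L-n}$ also preserves the law. It replaces $Y_j$ by $Y_{2L-1-j}$ with its columns reversed, so it reverses the order of the blocks of $H$ and $Q$. Hence

$$
\sum_{j<L}\tau(R\,\mathbb EQ_{jj})=\sum_{j\ge L}\tau(R\,\mathbb EQ_{jj})=m .
$$

As $V_j^*V_j$ equals $\operatorname{diag}(I_N,0)$ for $j<L$ and $\operatorname{diag}(0,I_N)$ otherwise, (4) gives the first claim.

The bound on $|m|$ follows from $\|Q\|\le1/\eta$. Finally, $\operatorname{Im}Q=\eta QQ^*\ge\eta(\|X\|^2+|\zeta|)^{-2}I$, so Jensen's inequality gives $\operatorname{Im}m\ge ca\eta\,(\mathbb E\|X\|^2+|\zeta|)^{-2}$. ∎

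**Lemma 3** *The following identities hold:*

$$
\mathbb E\big[(J+\Phi(Q))P\big]=I_{2N},\qquad \mathbb E\big[(\Psi(P)-\zeta)Q\big]=I_{2K}. \tag{6}
$$

**Proof.** Write the derivative of a matrix function $\Gamma(X)$ in the direction $X'$ as $\partial\Gamma+\bar\partial\Gamma$, where $\partial\Gamma$ is linear in $X'$ and $\bar\partial\Gamma$ is linear in $X'^*$. Since $X$ is linear in $\xi$, (G1) reads

$$
\mathbb E[X^*\Gamma]=\mathbb E[X'^*\,\partial\Gamma],\qquad \mathbb E[X\Gamma]=\mathbb E[X'\,\bar\partial\Gamma].
$$

We apply this to $I-JP=X^*(QXJ)$ and to $I+\zeta Q=X(JX^*Q)$. The result follows from

$$
\begin{aligned}
\partial(QXJ)&=QX'J-QX'JX^*QXJ=QX'P,\\
\bar\partial(JX^*Q)&=JX'^*Q-JX^*QXJX'^*Q=PX'^*Q. \qquad ∎
\end{aligned}
$$

For $w\in\mathbb C^+$, define

$$
g(w)=\frac{w}{w^2-1}=\frac12\Big(\frac1{w-1}+\frac1{w+1}\Big),\qquad G(w)=(g(w)R-\zeta)^{-1},\qquad F(w)=c\operatorname{tr}RG(w).
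$$

Since $\operatorname{Im}g(w)<0$, the matrix $G(w)$ exists and $\|G(w)\|\le1/\eta$.

**Proposition 1** *For every deterministic $A$ with $\|A\|\le1$,*

$$
\tau\big(A(\mathbb EQ-I_{2L}\otimes G(m))\big)=O_\zeta(N^{-2}). \tag{7}
$$

*In particular, $m-F(m)=O_\zeta(N^{-2})$.*

**Proof.** Let $D=(J+m)^{-1}=(m-J)/(m^2-1)$, so that $\|D\|\le1/\operatorname{Im}m=O_\zeta(1)$. By Lemma 2, the first identity of (6) becomes

$$
\mathbb EP-D=-D\,\mathbb E[\Phi(Q^\circ)P^\circ].
$$

For deterministic $B$ with $\|B\|\le1$, formula (4), the Cauchy–Schwarz inequality and Lemma 1 give

$$
\tau\big(B(\mathbb EP-D)\big)=-\sum_{j,l}\mathbb E\big[\tau(RQ_{jl}^\circ)\,\tau(BDV_j^*V_lP^\circ)\big]=O_\zeta(N^{-2}).
$$

By (4) again, $\|\Psi(\mathbb EP-D)\|=O_\zeta(N^{-2})$.

By (5), $\Psi(D)=g(m)I_{2L}\otimes R$. Thus $\mathbf G=I_{2L}\otimes G(m)$ is the inverse of $\Psi(D)-\zeta$, and the second identity of (6) becomes

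$$
\mathbb EQ-\mathbf G=-\mathbf G\,\Psi(\mathbb EP-D)\,\mathbb EQ-\mathbf G\,\mathbb E[\Psi(P^\circ)Q^\circ].
$$

The first term on the right has norm $O_\zeta(N^{-2})$. The second contributes

$$
-\sum_{j,l}\mathbb E\big[\tau(V_l^*V_jP^\circ)\,\tau(A\mathbf GU_jRU_l^*Q^\circ)\big]
$$

to the left side of (7), which is $O_\zeta(N^{-2})$ by Lemma 1. This proves (7). The last claim follows by taking $A=b^{-1}\operatorname{diag}(0,I_L\otimes R)$. ∎

### 4.2 The deterministic equivalent.

**Lemma 4** *Suppose that $w_*\in\mathbb C^+$ satisfies $F(w_*)=w_*$. For $w\in\mathbb C^+$, put $\rho=|w-w_*|$, $\Delta=|F(w)-w|$ and $\kappa=\eta\operatorname{Im}w/b$. Then*

$$
\kappa\rho\le\Big(2+2\kappa+\frac{\rho}{\operatorname{Im}w}\Big)\Delta. \tag{8}
$$

*In particular, $F$ has at most one fixed point in $\mathbb C^+$.*

**Proof.** Put

$$
\gamma(w)=\tfrac12\big(|w-1|^{-2}+|w+1|^{-2}\big)\le(\operatorname{Im}w)^{-2},\qquad
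\theta(w)=c\,\gamma(w)\operatorname{tr}R^2G(w)G(w)^* .
$$

The resolvent identity and the Cauchy–Schwarz inequality give

$$
G(w)-G(w_*)=(g(w_*)-g(w))\,G(w)RG(w_*),\qquad |g(w)-g(w_*)|^2\le\gamma(w)\gamma(w_*)\rho^2. \tag{9}
$$

A second use of the Cauchy–Schwarz inequality yields $|F(w)-w_*|^2\le\theta(w)\theta(w_*)\rho^2$.

On the other hand, $\operatorname{Im}g(w)=-\gamma(w)\operatorname{Im}w$ and $R\ge R^2/b$, so

$$
\operatorname{Im}F(w)=\theta(w)\operatorname{Im}w+c\eta\operatorname{tr}RG(w)G(w)^*\ge(1+\kappa)\,\theta(w)\operatorname{Im}w .
$$

At the point $w_*$ this gives $\theta(w_*)\le1$. At the point $w$ it gives $(1+\kappa)\theta(w)\le1+\Delta/\operatorname{Im}w$. Since $|F(w)-w_*|^2\ge(\rho-\Delta)^2\ge\rho^2-2\rho\Delta$, we obtain

$$
(1+\kappa)(\rho^2-2\rho\Delta)\le(1+\Delta/\operatorname{Im}w)\,\rho^2 ,
$$

which implies (8). ∎

**Proof of (i) and (ii).** We keep $(M,N,R)$ fixed and consider, for $q\ge1$, the model with parameters $(qM,qN,I_q\otimes R)$ and the same $L$. It satisfies (1), and has the same ratio $c$ and the same function $F$. Let $W^{(q)}$ and $m^{(q)}$ be its versions of $W$ and $m$.

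Average the $qL$ diagonal $M\times M$ blocks of the projection-valued spectral measure of $W^{(q)}$, and take the expectation. This defines a positive $M\times M$ matrix-valued measure $\nu^{(q)}$ on $\mathbb R^+$ of mass $I_M$, with Stieltjes transform $T^{(q)}$. For each $\zeta\in\mathbb C^+$,

$$
m^{(q)}=c\zeta\operatorname{tr}RT^{(q)}(\zeta^2),\qquad
\zeta T^{(q)}(\zeta^2)-G(m^{(q)})\to0\quad(q\to\infty). \tag{10}
$$

The first relation is the definition of $m^{(q)}$. The second is (7) for the enlarged model, with $A=\operatorname{diag}(0,I_{qL}\otimes A_0)$ and $A_0$ an arbitrary $M\times M$ matrix of norm at most one.

By (3), $\int\lambda\,d(\operatorname{tr}\nu^{(q)})\le C$. The measures $\nu^{(q)}$ are therefore tight, and a subsequence converges weakly to a positive matrix-valued measure $\nu^T$ on $\mathbb R^+$ of mass $I_M$. The probability measure $\nu=\operatorname{tr}\nu^T$ satisfies

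$$
\int\lambda\,d\nu(\lambda)\le C. \tag{11}
$$

Let $T$ be the Stieltjes transform of $\nu^T$. Then $t=\operatorname{tr}RT$ is the Stieltjes transform of the nonzero positive measure $\mu=\operatorname{tr}R\nu^T$. Along the subsequence, $m^{(q)}\to w_*:=c\zeta t(\zeta^2)$ for each $\zeta\in\mathbb C^+$. The bounds of Lemma 2 are uniform in $q$, so they hold for $w_*$, and in particular $w_*\in\mathbb C^+$. Passing to the limit in (10) gives

$$
\zeta T(\zeta^2)=G(w_*),\qquad F(w_*)=w_*. \tag{12}
$$

Now let $z\in\mathbb C^+$, and let $\zeta$ be its square root in the first quadrant. If $\tilde t$ is any number such that $w=c\zeta\tilde t\in\mathbb C^+$, then

$$
-z\Big(I+\frac{c\tilde t}{1-z(c\tilde t)^2}R\Big)=\zeta\,(g(w)R-\zeta),
$$

so $\tilde t$ solves (2) if and only if $F(w)=w$. By (12), $t(z)$ solves (2), and $T(z)$ is given by the formula in (ii).

Clearly $t(z)\in\mathbb C^+$. Also, $\operatorname{Im}(zt(z))=\operatorname{Im}z\int\lambda|\lambda-z|^{-2}d\mu(\lambda)$ is positive unless $\mu$ is concentrated at $0$. In that case $R\ge aI$ would give $T(z)=-I/z$, and (12) would give $g(w_*)=0$, which is impossible. Hence $zt(z)\in\mathbb C^+$.

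Finally, let $\tilde t$ be any solution of (2) with $\tilde t,z\tilde t\in\mathbb C^+$. Since $\zeta=(z+|z|)/(2\operatorname{Re}\zeta)$, the number $c\zeta\tilde t$ lies in $\mathbb C^+$. It is a fixed point of $F$, so $\tilde t=t(z)$ by Lemma 4. ∎

We now return to the original model. Let $\hat s_N$ be the Stieltjes transform of $\hat\nu_N$.

**Proposition 2** *For $\zeta\in\mathbb C^+$, we have $\operatorname{Tr}Q=2K\zeta\,\hat s_N(\zeta^2)$ and*

$$
\mathbb E\operatorname{Tr}Q=2K\zeta\,s_N(\zeta^2)+O_\zeta(N^{-1}). \tag{13}
$$

**Proof.** The first claim follows from

$$
\frac1{\sqrt\lambda-\zeta}+\frac1{-\sqrt\lambda-\zeta}=\frac{2\zeta}{\lambda-\zeta^2}. \tag{14}
$$

Apply (8) with $w=m$. Both $m$ and $w_*$ obey the bounds of Lemma 2, so $\rho$, $\kappa$, $1/\kappa$ and $1/\operatorname{Im}m$ are $O_\zeta(1)$. By Proposition 1, $\Delta=O_\zeta(N^{-2})$. Hence $m-w_*=O_\zeta(N^{-2})$, and (9) gives $\|G(m)-G(w_*)\|=O_\zeta(N^{-2})$. It remains to use (12), and (7) with $A=I$. ∎

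### 4.3 Convergence of the empirical distribution.

**Proof of (iii).** By Lemma 1 and Proposition 2, $\mathbb E|\hat s_N(z)-s_N(z)|^2=O(N^{-2})$ for each fixed $z\in\mathbb C^+$. This is summable, so almost surely $\hat s_N-s_N\to0$ on a countable dense subset of $\mathbb C^+$. Fix such an outcome.

By (11), every subsequence of $(\nu_N)$ has a further subsequence converging weakly to a probability measure. Along it, $\hat\nu_N$ converges weakly to the same measure, by the continuity theorem for Stieltjes transforms (see e.g. [7]). This proves (iii). ∎

### 4.4 Location of the eigenvalues.

**Proof of (iv).** The matrix $W$ has an eigenvalue in $[e,f]$ if and only if $H$ has one in

$$
\Lambda=\{x\ge0:\ x^2\in[e,f]\}.
$$

We may assume that $\Lambda$ is nonempty, and write $\Lambda=[x_0-r_0,x_0+r_0]$. Choose $\delta\in(0,1]$ such that $x^2\in(e-\epsilon,f+\epsilon)$ whenever $|x-x_0|\le r_0+2\delta$, and put $r=r_0+\delta$. For $k\ge1$, consider the function

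$$
\varphi(x)=\frac1{1+\big((x-x_0)/r\big)^{2k}}=-\frac r{2k}\sum_{\omega^{2k}=-1}\frac{\omega}{x-x_0-r\omega}. \tag{15}
$$

It has three properties.

- It is positive on $\mathbb R$, and at least $1/2$ within distance $\delta$ of $\Lambda$.
- If $N\ge N_0$ and $\lambda\in\mathcal S_N$, then $\varphi(\pm\sqrt\lambda)\le(r/(r+\delta))^{2k}$.
- Its poles have modulus at most $x_0+r$, and lie at distance at least $r\sin(\pi/2k)\ge r/k$ from $\mathbb R$. The moduli of its residues sum to $r$.

Apply (13) at each pole in $\mathbb C^+$, and the complex conjugate of (13) at the other poles. With (14) and (15), this gives, for $N\ge N_0$,

$$
\mathbb E\operatorname{Tr}\varphi(H)\le K\!\int\!\big(\varphi(\sqrt\lambda)+\varphi(-\sqrt\lambda)\big)d\nu_N(\lambda)+\frac{C'k^C}N
\le2K\Big(\frac r{r+\delta}\Big)^{2k}+\frac{C'k^C}N,
$$

where $C'$ depends on neither $k$ nor $N$. For $k=\lceil(\log N)^2\rceil$, both terms tend to $0$. By Markov's inequality,

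$$
\mathbb P\big(H\text{ has an eigenvalue within distance }\delta\text{ of }\Lambda\big)\le2\,\mathbb E\operatorname{Tr}\varphi(H)\to0. \tag{16}
$$

Concentration turns (16) into an exponential bound. By (3), there is a constant $C_0$ such that $\mathbb P(\|X\|>C_0)\le1/4$. Let $\mathcal A$ be the set of matrices $\xi$ for which $\|X\|\le C_0$ and $H$ has no eigenvalue within distance $\delta$ of $\Lambda$. By (16), $\mathbb P(\xi\in\mathcal A)\ge1/2$ for large $N$.

Let $\xi\in\mathcal A$, and let $\tilde\xi$ be any matrix such that the corresponding $\tilde H=\tilde XJ\tilde X^*$ has an eigenvalue in $\Lambda$. Weyl's inequality gives

$$
\delta\le\|\tilde H-H\|\le\|\tilde X-X\|\,\big(2C_0+\|\tilde X-X\|\big),
$$

so $\|\tilde X-X\|\ge\delta/(2C_0+1)$. By (3) and linearity, $\|\tilde\xi-\xi\|_F\ge\sqrt{\alpha N}$ for some $\alpha>0$ independent of $N$. Every such $\tilde\xi$ is thus at distance at least $\sqrt{\alpha N}$ from $\mathcal A$. By (G3), the probability that $H$ has an eigenvalue in $\Lambda$ is at most $\exp(-\alpha N)$ for large $N$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

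## 5 Conclusion

All the assertions of Theorem 1 follow from the identities (6), the inequality (8) and the test function (15), together with standard Gaussian estimates. The argument covers every fixed $L$ and all complex Gaussian white noises satisfying (1). It requires neither $c_N\le1$ nor the convergence of $c_N$, and it bounds the probability of an outlier in a fixed interval separated from the support by $\exp(-\alpha N)$. The density of $\nu_N$ and the explicit form of its support play no role in the proof; they are studied in [11, 15].
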